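# Saturation of Predicate Privacy for Many Independent ρ-Recoverable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A querier asks a user for the values of $n$ functions of the user's finite-valued data. The responses are conditionally independent given the data, and each must be correct with probability at least $\rho<1$ for every data value. The functions take $k$ values, and the user wishes to protect an $m$-valued predicate. We show that when the function values are mutually independent, the loss of privacy saturates. Maximum privacy against all $n$ queries is within $\epsilon$ of that against some $K$ of them, where $K$ depends only on $k,m,\rho,\epsilon$. The user can also arrange that the responses be simulable within $\epsilon$, jointly with the predicate, from $(m/\epsilon)^{O(\ln k/(1-\rho))}$ exact function values. For fixed $m$, small fixed $\epsilon$ and $\rho$ near $1$, the order of this exponent is optimal. Boundedly many exact values also suffice for bounded-degree Markov random fields under a mixing condition. In both settings we characterize the predicates that can be concealed asymptotically at every $\rho<1$. They include the majority of fair bits, which add-noise responses fail to conceal when $\rho>1/2$.

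## I. Introduction

A user holds data with many attributes, and a querier asks for all of them. Every answer must be right with a prescribed probability, whatever the data may be. The user wants to withhold some global property of the data, such as whether a score computed from the attributes exceeds a threshold. How much of the privacy of this property survives as the number of queries grows?

Nageswaran and Narayan [1] introduced this accuracy requirement under the name $\rho$-recoverability. For one query, they found the maximum privacy of the data and of a predicate of it. They also bounded data privacy under repeated queries for one function. Their schemes for repeated queries are of the add-noise type, in which a response depends on the data only through the function value, and they asked whether other responses can do better. Queries for different functions were left outside their scope. Subsequent work on distribution privacy [2] and list privacy [3] also concerns one function.

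We study predicate privacy under queries for different functions. Both requirements of [1] are retained: recoverability holds for every data value, and the responses are conditionally independent. Our main result, Theorem 2, concerns independent function values and $\rho<1$. It shows that maximum privacy is determined, to within any $\epsilon>0$, by a bounded number of the queries. All the others can be answered at almost no further cost. The bound depends on the alphabet sizes, $\rho$ and $\epsilon$, but not on the number of queries, the predicate or the probability mass function (pmf) of the data.

We then ask how many *exact* function values suffice to simulate the responses. For independent function values, Theorem 6 gives a bound that is polynomial in $1/\epsilon$. Theorem 5 shows that its exponent has the right order for small fixed $\epsilon$ and $\rho$ near $1$. Theorem 7 gives a bound free of $n$ for mixing Markov random fields. In either setting, with alphabet sizes fixed, a predicate can be concealed asymptotically at every $\rho<1$ exactly when it is asymptotically independent of every bounded set of function values.

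For example, let the predicate be the majority of many fair bits, each to be reported correctly with probability $0.99$. Under any add-noise responses, the querier's error probability is eventually below $0.064$. Under optimal responses it tends to $1/2$.

Our approach starts from randomized response and tilts each answer to cancel the bias that the predicate induces in that attribute. Recoverability permits only small tilts, so some biases remain. A hypercontractive inequality shows that a given test detects these only through a bounded set of coordinates. The minimax theorem then handles all tests at once, using a secret key. Finally, the key is removed by drawing on the randomness of the data itself.

Information-theoretic work on hiding a correlated variable or a function of the data includes [4]–[6]. The closest precedents for our tilt are the coupling of Marton [7] and the sequential erasure mechanism of Ye, Cho and El Rouayheb [8]. Both can make the release exactly independent of the secret. However, they control only the average number of altered symbols, and may alter a particular symbol with large probability, which recoverability forbids.

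Our conclusions resemble the junta theorems of Friedgut [9] and Austin [10], which approximate suitably regular functions by functions of few coordinates. Here the predicate is arbitrary. The analysis borrows noisy influences and coordinatewise replacement from Mossel, O'Donnell and Oleszkiewicz [11]. Add-noise responses correspond to the noise sensitivity of Benjamini, Kalai and Schramm [12]. That a selective reduction of noise can hinder inference was shown for community detection by Moitra, Perry and Wein [13].

In differential privacy, guarantees weaken under composition [14], and sufficiently many accurate answers to overlapping queries reveal a database [15]. This does not conflict with our results, which protect one given predicate under a known pmf and limit the dependence among the queried values.

Section II describes the model, and Section III proves the saturation theorem. Section IV treats simulation from exact values and its asymptotic implications. Section V compares add-noise responses with optimal ones, and Section VI lists open questions.

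## II. Preliminaries

The data is a random variable (rv) $X$ with known pmf $P_X>0$ on a finite set $\mathcal X$. We are given mappings $f_1,\ldots,f_n:\mathcal X\to\mathcal Z=\{0,\ldots,k-1\}$ and $h:\mathcal X\to\mathcal Y$, where $|\mathcal Y|=m$ and $k,m\ge2$. The *function values* are $U_t=f_t(X)$ and the *predicate* is $Y=h(X)$. Randomized predicates are covered by including their randomness in $X$.

Let $\mu$ be the pmf of $U=(U_1,\ldots,U_n)$, with marginals $\mu_t$, and let $u(x)$ be the value of $U$ at $x$. For $J\subseteq[n]=\{1,\ldots,n\}$, write $U_J=(U_t)_{t\in J}$. Logarithms are natural, and $\operatorname{osc}g=\max g-\min g$. We write $\mathrm{TV}$ for total variation distance, and set
$$\Delta(Y;Z)=\mathrm{TV}(P_{YZ},P_Y\times P_Z).$$

**Definition 1.** Stochastic matrices $W=(W_t:\mathcal X\to\mathcal Z)_{t\in J}$ are *$\rho$-recoverable query responses* ($\rho$-QRs) for $J$ if $W_t(f_t(x)|x)\ge\rho$ for all $x$ and all $t\in J$. Given $X=x$, the responses $Z_t\sim W_t(\cdot|x)$ are independent. They are *add-noise* if each $W_t(\cdot|x)$ depends on $x$ only through $f_t(x)$. When no set is named, $J=[n]$ and $Z=Z_{[n]}$.

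**Definition 2.** Let $\ell(y,\hat y)\in[0,1]$ be a loss function, with $\hat y$ in a finite set. The *predicate $\rho$-privacy* for $J$ is
$$\pi_J(\rho)=\max_W\min_g E\,\ell(Y,g(Z_J)),$$
where $W$ ranges over the $\rho$-QRs for $J$ and $g$ over estimators.

The choice $\ell=\mathbb 1(y\ne\hat y)$ gives the probability of error used in [1]. The querier may discard responses and the user may answer truthfully, so
$$\pi_{[n]}(\rho)\le\pi_J(\rho),\qquad \pi_J(1)\le\pi_J(\rho).\tag{1}$$

**Definition 3.** A *$K$-simulator* draws a set $J$ with $|J|\le K$ independently of $X$, and generates $Z'\in\mathcal Z^n$ from $(J,U_J)$ and fresh randomness. We call $\rho$-QRs *$(K,\epsilon)$-simulable* if $\mathrm{TV}(P_{YZ},P_{YZ'})\le\epsilon$ for some $K$-simulator.

By data processing and the triangle inequality, such $\rho$-QRs give
$$\pi_{[n]}(\rho)\ge\min_{|J|\le K}\pi_J(1)-\epsilon,\qquad \Delta(Y;Z)\le\max_{|J|\le K}\Delta(Y;U_J)+2\epsilon.\tag{2}$$

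Hereafter $0<\rho<1$, and
$$\delta=1-\rho,\qquad\sigma=\rho^{1/3},\qquad\beta=\frac{1-\sigma}{k}\in\Big[\frac{\delta}{3k},\frac\delta k\Big].$$
Define the stochastic matrices
$$T(i|a)=\sigma\mathbb 1(i=a)+\beta,\qquad R(i|a)=T^3(i|a)=\rho\mathbb 1(i=a)+\frac\delta k .$$
Their entries are at least $\beta$, and on tuples they act independently in each coordinate. We write $\lambda T$ for the output pmf when the input pmf is $\lambda$, and $Tg(a)=\sum_iT(i|a)g(i)$. Set $\nu_t=\mu_tR$, $\nu_J=\prod_{t\in J}\nu_t$ and $\nu=\nu_{[n]}$.

The following relaxation is used only within proofs.

**Definition 4.** In *keyed* $\rho$-QRs, given $X=x$, the user secretly draws a product pmf $Q=Q_1\times\cdots\times Q_n$ with $Q_t(f_t(x))\ge\rho$ for all $t$, and then draws $Z\sim Q$. The law of $Q$ is finitely supported and may depend on $x$. The *cost* is the expected Kullback–Leibler divergence $E\,D(Q\,\|\,R(\cdot|U))$.

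Our first lemma removes the key when the data remains hard to guess. Let
$$\gamma(x)=\max_z\frac{P_X(x)R(z|u(x))}{(\mu R)(z)},\qquad \gamma^*_\epsilon(M,\Lambda)=\Big(\frac\epsilon M\Big)^2e^{-4(\Lambda+1)/\epsilon}.$$

**Lemma 1.** *(i) Consider keyed $\rho$-QRs of cost at most $\Lambda$, and a function $S$ of $X$ with at most $M$ values. Let $\mathcal H$ consist of those $x$ for which $Q$ is not deterministic and $\gamma(x)>\gamma^*_\epsilon(M,\Lambda)$. There are ordinary $\rho$-QRs whose $P_{SZ}$ is within total variation $\epsilon+P_X(\mathcal H)$ of the keyed one.*

*(ii) If $U_1,\ldots,U_n$ are independent, then $\gamma(x)\le P_X(x)^\beta$.*

*Proof*: See Appendix A. ∎

## III. Predicate ρ-Privacy for Independent Function Values

Throughout this section, $U_1,\ldots,U_n$ are mutually independent, with arbitrary marginals. The first bound in (1) turns out to be nearly tight for a set $J$ of bounded size.

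**Theorem 2.** *Given $k,m$, $0<\rho<1$ and $\epsilon>0$, there is a number $K$ with the following property. For every $n$, every model with independent function values, and every predicate, there is a set $J$ with $|J|\le K$ such that for all $\rho$-QRs $W$ for $J$, some $\rho$-QRs $W'$ for $[n]$ satisfy*
$$\mathrm{TV}\big(P^{W'}_{YU_JZ},\ P^W_{YU_JZ_J}\times\nu_{J^c}\big)\le\epsilon.\tag{3}$$
*Consequently, for every loss function,*
$$\pi_J(\rho)-\epsilon\le\pi_{[n]}(\rho)\le\pi_J(\rho).\tag{4}$$

*Remarks*:

(i) By (3), the responses outside $J$ are nearly independent of the pair $(Y,U_J)$.

(ii) Some limit on dependence is needed. Let $Y$ be the parity of $d$ fair bits, let $\rho>1/2$, and query each bit $\lceil C\ln d\rceil$ times, with $C=C(\rho)$ large. Majority votes recover $Y$ with error probability tending to $0$, although any $d-1$ exact values are independent of $Y$. Parity also shows that $\rho<1$ is needed.

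### A. Tilted Responses

Given $J$, relabel the queries so that $J=\{1,\ldots,j\}$, preserving the order within $J$ and within $J^c$. Let $\mathcal F_t$ be the $\sigma$-field generated by $(Y,U_1,\ldots,U_t)$. Define the bias
$$d_t(i)=P(U_t=i\mid\mathcal F_{t-1})-\mu_t(i),$$
with $d_t=0$ on histories of probability zero. Let $\mathcal C_t$ be the event that $t\notin J$ and $\|d_t\|_\infty\le\beta$. The *tilted responses* $W^J$ are
$$w_t=W^J_t(\cdot|X)=R(\cdot|U_t)-\rho\,d_t\,\mathbb 1(\mathcal C_t).\tag{5}$$
Since $d_t$ sums to zero and $\beta\le\delta/k$, each $w_t$ is a pmf with $w_t(U_t)\ge\rho$. It depends on the data but not on earlier responses, so $W^J$ satisfies Definition 1. Moreover,
$$E[w_t\mid\mathcal F_{t-1}]=\nu_t+\rho\,d_t\,\mathbb 1(\mathcal C_t^c).\tag{6}$$
If every $\mathcal C_t$ always occurred, $Z$ would be exactly independent of $Y$. We must control the effect of the omitted tilts.

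Let $\|\cdot\|_{q,\lambda}$ be the norm of $L^q(\lambda)$, and put $\alpha_t=1-\max_i\mu_t(i)$. For $\phi:\mathcal Z^n\to\mathbb R$, define a function of the coordinates $z_{-t}$ other than $t$ by
$$\partial_{t,i}\phi(z_{-t})=\phi(z_{-t},i)-\sum_a\nu_t(a)\phi(z_{-t},a).$$

**Lemma 3.** *(i) Let $q=2+\delta/(9\ln k)$. For every product pmf $\lambda$ and every real function $g$, $\|Tg\|_{q,\lambda}\le\|g\|_{2,\lambda T}$.*

*(ii) For $\phi:\mathcal Z^n\to[0,1]$, $\ \sum_{t,i}\|T\partial_{t,i}\phi\|^2_{2,\mu T^2}\le\beta^{-2}$.*

*(iii) Suppose that $\alpha_t\le\alpha$ for all $t\notin J$, and that $Z_{J^c}\sim R(\cdot|U_{J^c})$ given $X$. For a function $S$ of $X$ with at most $M$ values,*
$$\mathrm{TV}(P_{SU_JZ_{J^c}},\,P_{SU_J}\times\nu_{J^c})\le M\sqrt{\alpha/\beta}.$$

*Proof*: See Appendix B. ∎

Let $P^J$ be the pmf of $(Y,Z)$ under $W^J$, and let $\bar P^J=P^J_{YZ_J}\times\nu_{J^c}$. The responses in $J$ are not tilted, so a simulator that reads only $U_J$ produces $\bar P^J$.

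**Proposition 4.** *Let $0<\epsilon\le1$ and $K_0=(m/\epsilon)^{c_0\ln k/\delta}$, where $c_0$ is a suitable absolute constant. There is a pmf $\omega$ on the sets $J$ of size at most $K_0$ such that*
$$\mathrm{TV}\Big(\sum_J\omega(J)P^J,\ \sum_J\omega(J)\bar P^J\Big)\le\epsilon .$$
*The keyed $\rho$-QRs that draw $J\sim\omega$ and use $W^J$ have cost at most $(\ln m)/\beta$.*

*Proof*: We have $\|d_t\|_\infty\le\|d_t\|_1/2$. Pinsker's inequality and independence therefore give, for every $J$,
$$\sum_tE\big[\|d_t\|_1\|d_t\|_\infty\big]\le\sum_tI(U_t;Y\mid U_{<t})\le\ln m.\tag{7}$$
Bounding divergence by $\chi^2$-divergence yields $D(w_t\|R(\cdot|U_t))\le\|d_t\|_1\|d_t\|_\infty/\beta$. This proves the assertion on cost.

A *test* is a family $\phi=(\phi_y)_{y\in\mathcal Y}$ of functions $\mathcal Z^n\to[0,1]$. Write $P\phi=\sum_{y,z}P(y,z)\phi_y(z)$, so that $\mathrm{TV}(P,P')=\max_\phi(P\phi-P'\phi)$. By the minimax theorem, it suffices to find for each test a set $J$ with $|J|\le K_0$ and
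$$P^J\phi-\bar P^J\phi\le\epsilon.\tag{8}$$

*Step 1: Choice of $J$.* Put
$$\eta=\frac\epsilon5,\qquad\theta=\frac{\eta\beta}m,\qquad\tau=\theta^2\Big(\frac{\eta^7}{m^3}\Big)^{2/(q-2)}.$$
Let $J$ consist of those $t$ for which $\|T\partial_{t,i}\phi_y\|^2_{2,\mu T^2}>\tau$ for some $i,y$. By Lemma 3(ii),
$$|J|\le\frac m{\beta^2\tau}=\frac{m^3}{\beta^4\eta^2}\Big(\frac{m^3}{\eta^7}\Big)^{18\ln k/\delta}.$$
This is at most $K_0$ for a suitable $c_0$, because $m/\epsilon\ge2$ and $1/\beta\le3k/\delta\le2^{O(\ln k/\delta)}$. Relabel so that $J=\{1,\ldots,j\}$.

*Step 2: Replacing one response at a time.* For $j\le t\le n$, let
$$G_t=\sum_z\phi_Y(z)\prod_{s\le t}w_s(z_s)\prod_{s>t}\nu_s(z_s)\ \in[0,1].$$
Then $EG_n=P^J\phi$ and $EG_j=\bar P^J\phi$. Let $g_{t,i,y}(z_{<t})$ be the $\nu$-average of $\partial_{t,i}\phi_y$ over the coordinates after $t$. Define the $\mathcal F_{t-1}$-measurable rvs
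$$\Gamma_t(i)=\sum_{z_{<t}}g_{t,i,Y}(z_{<t})\prod_{s<t}w_s(z_s),\qquad \xi_t=\rho\sum_i|d_t(i)\Gamma_t(i)|\,\mathbb 1(|\Gamma_t(i)|>\theta).$$
For $t>j$, we have $G_t-G_{t-1}=\sum_iw_t(i)\Gamma_t(i)$ and $\sum_i\nu_t(i)\Gamma_t(i)=0$. Also, $\|d_t\|_\infty>\beta$ on $\mathcal C_t^c$. Hence (6) gives
$$\big|E[G_t-G_{t-1}\mid\mathcal F_{t-1}]\big|\le\frac\theta\beta\|d_t\|_1\|d_t\|_\infty+\xi_t .$$
Let $\kappa$ be the largest $t\in\{j,\ldots,n\}$ with $\sum_{j<s\le t}\xi_s\le\eta$. Since $\{\kappa\ge t\}\in\mathcal F_{t-1}$, summing and using (7) gives $|EG_\kappa-EG_j|\le2\eta$. Therefore
$$|EG_n-EG_j|\le2\eta+P\Big(\sum_{t>j}\xi_t>\eta\Big).\tag{9}$$
As $\rho^2\mu_t\le\nu_t$, the Cauchy–Schwarz inequality gives $(\sum_{t>j}\xi_t)^2\le\Sigma_1\Sigma_2$, where
$$\Sigma_1=\sum_{t>j}\ \sum_{i:\mu_t(i)>0}\frac{d_t(i)^2}{\mu_t(i)},\qquad \Sigma_2=\sum_{t>j}\sum_i\nu_t(i)\Gamma_t(i)^2\,\mathbb 1(|\Gamma_t(i)|>\theta).$$
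Thus (8) will follow from (9) and the two bounds
$$P(\Sigma_1>m^2/\eta^3)\le2\eta,\qquad P(\Sigma_2>\eta^5/m^2)\le\eta.\tag{10}$$

*Step 3: The bound for $\Sigma_1$.* Let $p_t(y)=P(Y=y\mid U_{\le t})$ and $\psi_t(y)=\operatorname{Var}(p_t(y)\mid U_{<t})$. Bayes' rule gives
$$\Sigma_1=\sum_{t>j}\frac{\psi_t(Y)}{p_{t-1}(Y)^2}.$$
Each $p_t(y)$ is a martingale, so $E\sum_{t,y}\psi_t(y)\le E\sum_yp_n(y)^2\le1$. Stopping $p_t(y)$ when it first falls below $\eta/m$ shows that
$$P\big(Y=y,\ \min_tp_t(y)<\eta/m\big)\le\eta/m .$$
So, outside an event of probability at most $\eta$, we have $\Sigma_1\le(m/\eta)^2\sum_{t,y}\psi_t(y)$. Markov's inequality gives the first bound in (10).

*Step 4: A change of measure.* Define a pmf $\tilde P$ for $(Y,U)$ as follows. The rv $Y$ keeps its pmf and, given $\mathcal F_{t-1}$, the rv $U_t$ has pmf $\mu_t+d_t\mathbb 1(\mathcal C_t)$. Here $d_t$, $w_t$, $\Gamma_t$ and $\Sigma_2$ remain the same functions of $(Y,U)$ as before.

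On the support of $P$, let $r_t=1+d_t(U_t)/\mu_t(U_t)$. Then $\prod_tr_t=p_n(Y)/P_Y(Y)$, and
$$N:=\frac{dP}{d\tilde P}=\prod_{t:\ \mathcal C_t\text{ fails}}r_t\ \le\ \frac1{P_Y(Y)}\prod_{t:\ \mathcal C_t\text{ occurs}}r_t^{-1}.$$
Under $P$ we have $E[r_t^{-1}\mid\mathcal F_{t-1}]\le1$, and $\mathcal C_t\in\mathcal F_{t-1}$. The last product therefore has conditional mean at most $1$ given $Y$. Hence $\tilde EN^2=EN\le m$. By Cauchy–Schwarz, every event $\mathcal E\in\mathcal F_n$ satisfies
$$P(\mathcal E)\le\sqrt{m\tilde P(\mathcal E)}.\tag{11}$$

*Step 5: The bound for $\Sigma_2$.* Write $w_t=v_tT^2$, where $v_t=T(\cdot|U_t)-\sigma d_t\mathbb 1(\mathcal C_t)$ is a pmf. Given $(Y,U)$, draw $V_t\sim v_t$ independently. Then
$$\Gamma_t(i)=\tilde E\big[(T^2g_{t,i,Y})(V_{<t})\mid Y,U\big].$$
Since $\tilde E[v_t\mid\mathcal F_{t-1}]=\mu_tT$ for every $t$, under $\tilde P$ the rv $V$ has the product pmf $\mu T$ and is independent of $Y$.

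The function $Tg_{t,i,y}$ is the $\mu T^2$-average of $T\partial_{t,i}\phi_y$ over the coordinates after $t$. For $t>j$, it follows that $\|Tg_{t,i,y}\|^2_{2,\mu T^2}\le\tau$. Jensen's inequality and Lemma 3(i) now give
$$\tilde E\big[|\Gamma_t(i)|^q\mid Y=y\big]\le\|T^2g_{t,i,y}\|^q_{q,\mu T}\le\|Tg_{t,i,y}\|^q_{2,\mu T^2}\le\tau^{(q-2)/2}\|g_{t,i,y}\|^2_{2,\nu}.$$
The functions $g_{t,z_t,y}(z_{<t})$ are the martingale increments of $\phi_y$ under $\nu$. Thus $\sum_{t,i}\nu_t(i)\|g_{t,i,y}\|^2_{2,\nu}\le1$, and
$$\tilde E\Sigma_2\le\theta^{2-q}\tau^{(q-2)/2}=\eta^7/m^3.$$
Markov's inequality and (11) give the second bound in (10). ∎

### B. Proof of Theorem 2

We prove (3) with $3\epsilon$ in place of $\epsilon$, for $\epsilon\le1$. Then (4) follows from (1) upon taking $W$ to be optimal for $J$.

Start with $J_0=\emptyset$. Given $J_l$, choose for each value $u$ of $U_{J_l}$ a set $A(u)\subseteq J_l^c$ of size at most $K_0$ that maximizes $I(Y;U_{A}\mid U_{J_l}=u)$. Put $J_{l+1}=J_l\cup\bigcup_uA(u)$. The quantities $I(Y;U_{J_l})$ are nondecreasing and at most $\ln m$. So for some $l\le(\ln m)/\epsilon^2$ the next increment is at most $\epsilon^2$, whence
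$$\sum_uP(U_{J_l}=u)\max_{A\subseteq J_l^c,\ |A|\le K_0}I(Y;U_A\mid U_{J_l}=u)\le\epsilon^2.\tag{12}$$
Since $|J_{l+1}|\le|J_l|+K_0k^{|J_l|}$, this set has size at most some $K_1=K_1(k,m,\rho,\epsilon)$. Define $B=B(k,m,\rho,\epsilon)$ by
$$e^{-\beta B}=\gamma^*_\epsilon\Big(mk^{K_1},\ \frac{\ln m}\beta+K_1\ln\frac1\beta\Big).$$

*Case 1: $\max_xP_X(x)\le e^{-B}$.* Take $J=J_l$. Given $U_J=u$, the other function values are independent with unchanged marginals. Answer their queries by the keyed $\rho$-QRs of Proposition 4 for this conditional model. By Pinsker's inequality and data processing, each $\bar P^A$ in that model is within $\sqrt{I(Y;U_A\mid U_J=u)}$ of $P_{Y|U_J=u}\times\nu_{J^c}$. Averaging over $u$ and using (12),
$$\mathrm{TV}(P_{YU_JZ_{J^c}},\,P_{YU_J}\times\nu_{J^c})\le2\epsilon.$$

To answer the queries in $J$, draw a fresh $X'$ from the conditional pmf of $X$ given $(Y,U_J)$, and use $W_t(\cdot|X')$. These responses are $\rho$-recoverable because $f_t(X')=f_t(X)$ for $t\in J$. The triple $(Y,U_J,Z_J)$ has the same pmf as under $W$. Also, $Z_J$ and $Z_{J^c}$ are conditionally independent given $(Y,U_J)$.

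The resulting keyed $\rho$-QRs thus satisfy (3) with $2\epsilon$, and their cost is at most $(\ln m)/\beta+K_1\ln(1/\beta)$. Lemma 1 applies with $S=(Y,U_J)$ and $\mathcal H=\emptyset$, which completes this case.

*Case 2: $\max_xP_X(x)>e^{-B}$.* Now $\prod_t(1-\alpha_t)=\max_u\mu(u)>e^{-B}$, so
$$\sum_t\alpha_t<B.\tag{13}$$
Define $a_0=\beta\epsilon^2/(2m)^2$ and
$$a_{s+1}=\min\Big\{a_s,\ \gamma^*_\epsilon\Big(mk^{B/a_s},\frac B{a_s}\ln\frac1\beta\Big)^{1/\beta}\Big\}.$$
For some $s\le B/\epsilon$, those $\alpha_t$ that lie in $(a_{s+1},a_s]$ sum to at most $\epsilon$. Take $J=\{t:\alpha_t>a_s\}$. Then $|J|\le B/a_s$, which is bounded in terms of $k,m,\rho,\epsilon$.

Fix a most likely value of each $U_t$. Let $\chi=0$ if every $U_t$ with $t\notin J$ takes that value, and $\chi=1$ otherwise. Answer the queries outside $J$ by $R$. Answer those in $J$ by $W_t(\cdot|X')$, where $X'=X$ if $\chi=0$, and otherwise $X'$ is drawn afresh from the conditional pmf of $X$ given $(Y,\chi,U_J)$.

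Again $(Y,U_J,Z_J)$ has the same pmf as under $W$. Moreover, $Z_J$ and $Z_{J^c}$ are conditionally independent given $(Y,\chi,U_J)$; for $\chi=0$ this holds because $U_{J^c}$ is then constant. Lemma 3(iii) with $S=(Y,\chi)$ shows that these keyed $\rho$-QRs satisfy (3). Their cost is at most $|J|\ln(1/\beta)$.

Apply Lemma 1 with $S=(Y,U_J)$. The key is used only when $\chi=1$. If $x$ departs from the most likely value at some $t$ with $\alpha_t\le a_{s+1}$, then $P_X(x)\le a_{s+1}$, and so $x\notin\mathcal H$. The other $x$ with $\chi=1$ have total probability at most $\epsilon$, by the choice of $s$. Hence $P_X(\mathcal H)\le\epsilon$, and the total error is at most $3\epsilon$. ∎

## IV. Simulation from Exact Function Values

The bound on $K$ obtained above is of tower type. It becomes polynomial in $1/\epsilon$ when the responses are compared with *exact* function values. By (1) and (2), the following converse applies to both comparisons.

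### A. Converse

**Theorem 5.** *Let $m=2$, and let privacy be measured by the probability of error.*

*(i) For $k\ge2$ and $\delta\le1/4$, there is a model with independent function values in which $\pi_{[n]}(\rho)\le\pi_J(1)-1/8$ whenever $|J|\le\frac14k^{\lfloor1/(4\delta)\rfloor-1}$.*

*(ii) Let $k=2$. There is an absolute constant $c'>0$ such that the following holds for every sufficiently small $\delta$. There are arbitrarily small $\epsilon>0$, and corresponding models with independent function values, in which $\pi_{[n]}(\rho)<\pi_J(1)-\epsilon$ whenever $|J|\le(1/\epsilon)^{c'/(\delta\ln(1/\delta))}$.*

*Proof*: (i) Take a complete $k$-ary tree of depth $L=\lfloor1/(4\delta)\rfloor-1$, with one independent function value at each node. An internal node points to a uniformly chosen child, and a leaf holds a fair bit. Let $Y$ be the bit reached from the root.

A querier who follows the reported pointers errs with probability at most $(L+1)\delta\le1/4$. If $|J|\le k^L/4$, the leaf reached lies outside $J$ with probability at least $3/4$. Hence $\pi_J(1)\ge3/8$.

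(ii) Let $H$ be the binary entropy of $6\delta$, let $w$ be a large integer, and put $p=2^{-w}e^{wH}$. The function values form $N=\lfloor1/(2p)\rfloor\ge1/(4p)$ blocks of $w$ fair bits. Call a block *heavy* if it has at most $6\delta w$ zeros, which happens with probability at most $p$. Let $Y=1$ if some block is heavy or if a further, unqueried, independent coin shows $1$. Otherwise let $Y=0$. Choose the bias of the coin so that $P(Y=1)=1/2$.

Let $\mathcal E$ be the event that some block of $Z$ consists entirely of ones. Some block of $U$ does so with probability at least $\frac12N2^{-w}$. Thus, for all $\rho$-QRs,
$$P(\mathcal E,Y=1)\ge\tfrac12N2^{-w}\rho^w\ge\tfrac12N2^{-w}e^{-2\delta w},$$
$$P(\mathcal E,Y=0)\le N2^{-w}\sum_{d>6\delta w}\binom wd\delta^d\le N2^{-w}e^{-6\delta w}(1+e\delta)^w\le N2^{-w}e^{-3\delta w}.$$
For large $w$, the estimate $\mathbb 1(\mathcal E)$ therefore shows that $\pi_{[n]}(\rho)\le\frac12-2\epsilon$, where $\epsilon=e^{-w(H+2\delta)}/32$.

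Ignoring the blocks that meet $J$ changes $Y$ with probability at most $|J|p$, and makes it independent of $U_J$. So $\pi_J(1)\ge\frac12-2|J|p$, and the asserted inequality holds for $|J|<\epsilon/(2p)$. Finally, for small $\delta$ and large $w$, we have $\epsilon/(2p)>e^{w/2}$ and $\ln(1/\epsilon)=O(w\delta\ln(1/\delta))$. ∎

### B. Achievability

**Theorem 6.** *There is an absolute constant $c\ge3$ such that, for independent function values, $0<\rho<1$ and $0<\epsilon\le1$, every predicate admits $(K,\epsilon)$-simulable $\rho$-QRs with*
$$K\le(m/\epsilon)^{c\ln k/(1-\rho)}.$$

*Remark*: Fix $m$ and $\epsilon<1/8$, and let $\rho\ge15/16$. By Theorems 5(i) and 6, the least $K$ that serves all such models satisfies $\ln K=\Theta(\ln k/(1-\rho))$. By Theorem 5(ii), a power of $1/\epsilon$ is also unavoidable for $\rho$ near $1$.

*Proof*: Define $B$ by $e^{-\beta B}=\gamma^*_\epsilon(m,(\ln m)/\beta)$. If $\max_xP_X(x)\le e^{-B}$, then Proposition 4 and Lemma 1 with $S=Y$ give $(K_0,2\epsilon)$-simulable $\rho$-QRs.

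Otherwise (13) holds with this $B$. The set $J=\{t:\alpha_t>\beta\epsilon^2/m^2\}$ then has size at most $Bm^2/(\beta\epsilon^2)$, which is bounded by a polynomial in $m,1/\epsilon,1/\beta$. Answer truthfully in $J$ and by $R$ elsewhere. By Lemma 3(iii), these responses are $(|J|,\epsilon)$-simulable. Replacing $\epsilon$ by $\epsilon/2$ completes the proof. ∎

We turn to dependent function values. For $g:\mathcal Z^n\to\mathbb R$, let $\nabla_tg=E[g(U)\mid U_{-t}]-g(U)$.

**Definition 5.** For $b,D\ge1$ and $0<\zeta\le1$, the pmf $\mu$ is *$(b,D,\zeta)$-mixing* if:

(a) $\mu(u)\le b\,\mu(u')$ whenever $u$ and $u'$ differ in one coordinate;

(b) $\mu$ is a Markov random field on a graph of maximum degree at most $D$;

(c) $\mu$, and each pmf obtained from it by conditioning on the values of some coordinates, satisfies the log-Sobolev inequality
$$\zeta\big(E[g^2\ln g^2]-E[g^2]\ln E[g^2]\big)\le2\sum_tE(\nabla_tg)^2\quad\text{for all }g.$$

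Examples are Ising models of bounded degree and bounded external field in which the absolute interaction strengths at each site sum to at most a constant less than $1$. They satisfy Dobrushin's condition, which is preserved by conditioning; see [16, Section 4].

**Theorem 7.** *Given $k,m,b,D,\zeta$, $0<\rho<1$ and $\epsilon>0$, there is a $K$ such that, for every $n$ and every model with $(b,D,\zeta)$-mixing $\mu$, every predicate admits $(K,\epsilon)$-simulable $\rho$-QRs.*

*Proof*: See Appendix C. ∎

### C. Asymptotic Implications

Consider a sequence of models indexed by $n$, with $k$ and $m$ fixed. Say that the predicate is *concealed* by a sequence of $\rho$-QRs if $\Delta(Y;Z)\to0$.

**Corollary 8.** *Suppose that the function values are independent, or mixing with fixed parameters. The predicate can be concealed at every $\rho<1$ if and only if*
$$\max_{|J|\le K}\Delta(Y;U_J)\to0\quad\text{for every fixed }K.\tag{14}$$

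*Proof*: Sufficiency follows from (2) and Theorems 6 and 7. Conversely, $P(Z_J\ne U_J)\le K\delta$ for $|J|\le K$, so $\Delta(Y;U_J)\le\Delta(Y;Z)+2K\delta$. Let $n\to\infty$ and then $\delta\to0$. ∎

For symmetric predicates, $\rho$ may even tend to $1$.

**Corollary 9.** *Suppose that the function values are independent, and that $P_{YU}$ is invariant under a transitive group of permutations of the coordinates of $U$. Then some $\rho$-QRs satisfy*
$$\Delta(Y;Z)\le3m\,n^{-(1-\rho)/(2c\ln k)}.$$

*Remark*: Such predicates can thus be concealed whenever $\delta\ln n\to\infty$, and the order $1/\ln n$ for $\delta$ cannot be lowered. Take $\lfloor2^w\ln2\rfloor$ blocks of $w$ fair bits, and let $Y$ indicate that some block consists of ones. Then $P(Y=1)\to1/2$. The same function of $Z$ differs from $Y$ with probability at most $w\delta+(1+\delta)^w-1$, which tends to $0$ if $\delta\ln n\to0$.

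*Proof*: As in Galicza and Pete [17], apply Shearer's inequality to the images of $J$ under the group. This gives $H(U_J|Y)\ge(|J|/n)H(U|Y)$. Since $H(U_J)=(|J|/n)H(U)$, we obtain $I(Y;U_J)\le(|J|/n)\ln m$.

Put $\epsilon=mn^{-\delta/(2c\ln k)}$; we may assume that $\epsilon\le1$. Theorem 6 then holds with $K\le\sqrt n$. By (2) and Pinsker's inequality, $\Delta(Y;Z)\le n^{-1/4}\sqrt{\ln m}+2\epsilon\le3\epsilon$. ∎

## V. Inadequacy of Add-Noise Responses

Let $X=U$ be uniform on $\{0,1\}^n$, and let $h$ take values $\pm1$. Its Fourier coefficients are $\hat h(A)=E[h(U)(-1)^{\sum_{t\in A}U_t}]$, $A\subseteq[n]$.

**Proposition 10.** *(i) For fixed $1/2<\rho<1$, the predicate can be concealed by add-noise $\rho$-QRs if and only if*
$$\sum_{0<|A|\le K}\hat h(A)^2\to0\quad\text{for every }K.$$
*(ii) It can be concealed by general $\rho$-QRs at every $\rho<1$ if and only if*
$$\max_{0<|A|\le K}\hat h(A)^2\to0\quad\text{for every }K.$$

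*Remarks*:

(i) The condition in the first part is noise sensitivity, whose Fourier description is due to [12]. The second part shows that dependence on the whole data replaces the sum by a maximum.

(ii) Let $h$ be the majority of an odd number of bits, and let $\rho>1/2$. Under add-noise $\rho$-QRs, the querier can degrade the responses as in the proof below and take their majority. The error probability tends to $\frac1\pi\arccos(2\rho-1)$ [18, Chapter 2], which is less than $0.064$ at $\rho=0.99$. By Corollary 9, the maximum probability of error $\pi_{[n]}(\rho)$ tends to $1/2$ for every $\rho<1$.

*Proof*: (i) Consider a binary channel with crossover probabilities $e_0,e_1\le\delta<1/2$. The affine map sending $e_0$ to $\delta$ and $1-e_1$ to $1-\delta$ has slope in $(0,1]$, so it maps $[0,1]$ into itself. Hence the channel can be degraded to the binary symmetric channel with crossover probability $\delta$, which is therefore the best add-noise response. For that response,
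$$\operatorname{Var}E[Y|Z]=\sum_{A\ne\emptyset}(2\rho-1)^{2|A|}\hat h(A)^2,\qquad\Delta(Y;Z)=\tfrac12E\big|E[Y|Z]-EY\big|.$$
The assertion follows because $|Y|=1$ and $\sum_A\hat h(A)^2=1$.

(ii) We have $\operatorname{Var}E[Y|U_J]=\sum_{\emptyset\ne A\subseteq J}\hat h(A)^2$, a sum of fewer than $2^{|J|}$ terms. So the stated condition is equivalent to (14). ∎

## VI. Discussion

For independent function values and $\rho<1$, privacy against any number of queries reduces, within $\epsilon$, to privacy against boundedly many of them. Achieving this requires, in general, responses that depend on more than the queried value. Seen from the querier's side, accuracy of each answer does not by itself guarantee any knowledge of a global predicate, even one as stable under noise as majority.

Several questions remain. We do not know whether the bound in (4) can be made polynomial in $1/\epsilon$, or whether (4) extends to mixing fields, for which only simulability is proved. As $\epsilon\to0$, the exponents in Theorems 5(ii) and 6 differ by a factor of order $\ln(1/\delta)$. The tilt (5) is explicit, but the minimax and key-removal steps are existence arguments, and no efficient construction is claimed. Lastly, our results do not address the question in [1] on data privacy under repeated queries for a single function.

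## Appendix A: Proof of Lemma 1

(i) We use a random selection argument of the kind used for channel resolvability [19]. Independently for each $x$, draw $Q_x$ from the law of $Q$ given $X=x$. Every realization defines ordinary $\rho$-QRs, with
$$\hat P(s,z)=\sum_{x:S(x)=s}P_X(x)Q_x(z),$$
and $E\hat P$ is the keyed pmf. We bound $E\,\mathrm{TV}(\hat P,E\hat P)$ by splitting this sum.

Those $x$ with deterministic $Q_x$ contribute nothing, and $\mathcal H$ contributes at most $P_X(\mathcal H)$. For the other $x$, put $a=2(\Lambda+1)/\epsilon$ and write $Q_x=Q_x'+Q_x''$, where
$$Q'_x(z)=Q_x(z)\,\mathbb 1\big(Q_x(z)\le e^aR(z|u(x))\big).$$

Under the keyed $\rho$-QRs, the rv $\ln(Q(Z)/R(Z|U))$ has mean at most $\Lambda$, and its negative part has mean at most $1$. It exceeds $a$ with probability at most $(\Lambda+1)/a$. So the terms $Q''_x$ contribute at most $\epsilon/2$.

Write $\gamma^*=\gamma^*_\epsilon(M,\Lambda)$. At each $(s,z)$, the part of the sum involving the $Q'_x$ has variance at most
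$$e^{2a}\sum_{x:\gamma(x)\le\gamma^*}P_X(x)^2R(z|u(x))^2\le e^{2a}\gamma^*\,(\mu R)(z)^2.$$
These terms therefore contribute at most $\frac12Me^a\sqrt{\gamma^*}=\epsilon/2$. Some realization does at least as well as the average.

(ii) Since $\beta\le R\le1$ entrywise, the weighted arithmetic–geometric mean inequality gives
$$\nu_t(i)\ge\mu_t(a)R(i|a)+(1-\mu_t(a))\beta\ge R(i|a)\big(\beta+(1-\beta)\mu_t(a)\big)\ge R(i|a)\mu_t(a)^{1-\beta}.$$
Multiply over $t$ and use $\mu(u(x))\ge P_X(x)$. ∎

## Appendix B: Proof of Lemma 3

(i) An $L^2$-to-$L^q$ contraction with $q\ge2$ tensorizes, by Minkowski's inequality, so one coordinate suffices. We use the inequality
$$\|e+\xi\|_q^2\le e^2+(q-1)\|\xi\|_q^2,$$
valid for a constant $e$, an rv $\xi$ of mean zero and $q\ge2$ [20].

Let $v$ and $v'$ be the variances of $g$ under $\lambda$ and under the uniform pmf, and let $s=1-2/q$. Since $(\operatorname{osc}g)^2\le2kv'$,
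$$\|g-E_\lambda g\|^2_{q,\lambda}\le v^{1-s}(2kv')^s\le(2k)^s(v+sv').$$
The choice of $q$ ensures that $s\le1-\sigma$ and
$$(q-1)(2k)^s\le e^{3(q-2)\ln k}\le e^{1-\sigma}\le1/\sigma.$$
Now $Tg=E_{\lambda T}g+\sigma(g-E_\lambda g)$. Therefore
$$\|Tg\|^2_{q,\lambda}\le(E_{\lambda T}g)^2+\sigma v+(1-\sigma)v'\le\|g\|^2_{2,\lambda T},$$
where the last step uses the concavity of variance in the pmf.

(ii) By singular value decomposition, choose an orthonormal basis $e_{t,0}=1,e_{t,1},\ldots,e_{t,k-1}$ of $L^2(\nu_t)$ whose images under $T$ are orthogonal in $L^2(\mu_tT^2)$. For $a\ne0$,
$$\|Te_{t,a}\|^2_{2,\mu_tT^2}=\sigma^2\operatorname{Var}_{\mu_tT^2}(e_{t,a})\le\sigma\operatorname{Var}_{\nu_t}(e_{t,a})=\sigma.$$
Expand $\phi=\sum_{a\in\mathcal Z^n}\hat\phi(a)\prod_te_{t,a_t}$, and let $|a|$ count the nonzero entries of $a$. Then
$$\sum_{t,i}\nu_t(i)\|T\partial_{t,i}\phi\|^2_{2,\mu T^2}\le\sum_{a\ne0}|a|\sigma^{|a|-1}\hat\phi(a)^2\le\frac1{1-\sigma}\le\frac1\beta .$$
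The assertion follows from $\nu_t(i)\ge\beta$.

(iii) For $t\notin J$ and $g:\mathcal Z\to\mathbb R$,
$$\operatorname{Var}_{\mu_t}(Rg)\le\alpha(\operatorname{osc}g)^2\le(2\alpha/\beta)\operatorname{Var}_{\nu_t}(g).$$
So the maximal correlation of $U_t$ and $Z_t$ is at most $\sqrt{2\alpha/\beta}$. For independent pairs, the maximal correlation of the tuples is the largest of the individual ones [21]. Hence, for each $s$ and each value of $U_J$, the conditional standard deviation of $P(S=s\mid U_J,Z_{J^c})$ is at most $\sqrt{2\alpha/\beta}$. As $Z_{J^c}$ is independent of $U_J$, summing over $s$ bounds the total variation by $\frac12M\sqrt{2\alpha/\beta}$. ∎

## Appendix C: Proof of Theorem 7

We use a theorem of Koehler, Lifshitz, Minzer and Mossel [16, Theorem 2.2]. If a pmf satisfies (a), (b) and the log-Sobolev inequality of Definition 5, then for some $C=C(k,b,D,\zeta)$ and every real $g$,
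$$\operatorname{Var}(g)\le C\sum_t\frac{\|\nabla_tg\|_2^2}{1+\ln(\|\nabla_tg\|_2/\|\nabla_tg\|_1)}.$$
This applies to $\mu$ and to all its conditionings. Each summand increases with $\|\nabla_tg\|_2$ when $\|\nabla_tg\|_1$ is fixed. For $0\le g\le1$ we have $\|\nabla_tg\|_2^2\le\|\nabla_tg\|_1$. So if $\|\nabla_tg\|_1\le\tau<1$ for all $t$, then
$$\operatorname{Var}(g)\le\frac{2C}{\ln(1/\tau)}\sum_t\|\nabla_tg\|_1.\tag{15}$$

**Lemma C1.** *If $0\le g\le1$ and $\sum_t\|\nabla_tg\|_1\le I$, then for each $\eta>0$ there is a set $J$, of size bounded in terms of $k,C,I,\eta$, with $E\operatorname{Var}(g\mid U_J)\le\eta^2$.*

*Proof*: We follow the decision tree argument of Hatami [22]. Choose $\tau$ with $2CI/\ln(1/\tau)\le\eta^2/2$. Read coordinates of $U$ one at a time. At each step, read an unread $t$ whose conditional value of $\|\nabla_tg\|_1$ exceeds $\tau$, and stop if there is none.

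Each step lowers the expected sum of these conditional norms over the unread coordinates by at least $\tau$. Thus the expected number of steps is at most $I/\tau$, and the expected final sum is at most $I$. By (15), the expected conditional variance of $g$ on stopping is at most $\eta^2/2$.

The procedure takes more than $l=\lceil2I/(\tau\eta^2)\rceil$ steps with probability at most $\eta^2/2$. Let $J$ comprise the at most $k^l$ coordinates that can be read in the first $l$ steps. ∎

The next lemma shows that a suitable best reply to a test meets the hypothesis of Lemma C1. Its proof differentiates in the size of the tilt, in the manner of the Margulis–Russo formula. For $0\le r\le\delta$ and $a,u\in\mathcal Z^n$, consider the pmfs
$$w_t(i)=R(i|u_t)+r\big(\mathbb 1(i=a_t)-1/k\big),\tag{16}$$
which satisfy $w_t(u_t)\ge\rho$. For $\phi:\mathcal Z^n\to[0,1]$, set
$$g_r(u)=\min_a\sum_z\phi(z)\prod_tw_t(z_t).$$
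Averaging over uniform $a$ shows that $0\le g_r\le R\phi\le1$.

**Lemma C2.** *For $0<r_0\le\delta$, some $r\in(0,r_0)$ satisfies $\sum_t\|\nabla_tg_r\|_1\le2k/r_0$.*

*Proof*: Each $g_r(u)$ is a minimum of finitely many polynomials in $r$. Fix $r>0$ at which all the $g_r(u)$ are differentiable, and a minimizer $a$ for a given $u$. Let
$$\Phi_t(i)=\sum_{z:z_t=i}\phi(z)\prod_{s\ne t}w_s(z_s).$$
Minimality forces $\Phi_t(a_t)=\min\Phi_t$, and the derivative of $g_r(u)$ equals that of the minimizing polynomial. Hence
$$-\frac{d}{dr}g_r(u)=\sum_t\Big(\frac1k\sum_i\Phi_t(i)-\min\Phi_t\Big)\ge\frac1k\sum_t\operatorname{osc}\Phi_t .$$

If $u'$ differs from $u$ only at $t$, using the same $a$ at $u'$ gives $g_r(u')-g_r(u)\le\operatorname{osc}\Phi_t$. Let $U'$ be obtained by resampling $U_t$ given $U_{-t}$. The pair $(U,U')$ is exchangeable, so
$$\|\nabla_tg_r\|_1\le2E\big(g_r(U')-g_r(U)\big)^+\le2E\operatorname{osc}\Phi_t .$$
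Thus $\sum_t\|\nabla_tg_r\|_1\le-2k\frac d{dr}Eg_r(U)$. The integral of the right side over $(0,r_0)$ is at most $2k$. ∎

We now prove the theorem with $2\epsilon$ in place of $\epsilon$. Put $c_1=\ln(1+\beta/b)$, and fix $0<r_0\le\delta$ with $4r_0^2/(\beta\epsilon)\le c_1/2$.

Given a test $(\phi_y)$, apply Lemma C2 to each $\phi_y$ to obtain $r_y$ and a function $g^y$. Apply Lemma C1 to each $g^y$ with $\eta=\epsilon/m$, and let $J$ be the union of the resulting sets. Its size is at most some $K$ that does not depend on $n$ or the test.

When $(Y,U)=(y,u)$, let the user respond by (16) with $r_y$ and a minimizing $a$. Let the simulator draw $U'\sim\mu(\cdot|U_J)$ and output $Z'\sim R(\cdot|U')$. Writing $\bar g^y(U_J)=E[g^y(U)\mid U_J]$ and using $g^y\le R\phi_y$,
$$E\phi_Y(Z)=Eg^Y(U)\le E\bar g^Y(U_J)+\epsilon\le E\phi_Y(Z')+\epsilon.$$

Consider all $\rho$-QRs of the form (16), with $r\in[0,r_0]$ and $a$ depending on $(y,u)$, together with all sets $J$ of size at most $K$. The differences $P_{YZ}-P_{YZ'}$ form a compact set in a finite-dimensional space. The minimax theorem, applied to its convex hull, gives a finite mixture that works for all tests. We obtain keyed $\rho$-QRs within $\epsilon$ of a $K$-simulator. By the $\chi^2$ bound on divergence, their cost is at most $\Lambda=nr_0^2/\beta$.

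It remains to remove the key. By (a), changing one coordinate of $u$ multiplies $\mu(u)R(z|u)$ by at least $\beta/b$. Summing over all changes gives $(\mu R)(z)\ge e^{c_1n}\mu(u)R(z|u)$, so $\gamma(x)\le e^{-c_1n}$ for all $x$. On the other hand,
$$\gamma^*_\epsilon(m,\Lambda)\ge(\epsilon/m)^2e^{-4/\epsilon}e^{-c_1n/2}.$$
So Lemma 1(i) applies with $S=Y$ and $\mathcal H=\emptyset$ once $n\ge n_0(k,m,b,\rho,\epsilon)$. For $n<n_0$, truthful responses are $(n_0,0)$-simulable. ∎
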